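# Games among finitely many selves in time inconsistent mean-field stochastic linear quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear quadratic problems whose state equation contains conditional expectations, T. Wang defined open-loop equilibrium controls along a "diagonal" state equation. We ask whether they are limits of open-loop Nash equilibria of games among finitely many successive selves. We take $C^1$ deterministic coefficients and standard positive weights, and assume that Wang's Riccati system has a regular solution. The equilibrium control then exists and is unique. The answer depends on a matrix $R+D^\top P^*D$ that plays no part in the continuous-time theory. If it is always invertible, the games converge. If it is singular at exactly one time, in a nondegenerate way, an explicit index $\rho\ne0$ appears. For $\rho<0$, no sufficiently fine game has a Nash equilibrium. For $\rho>0$, we determine which fine games have one and, for uniform partitions, exactly when the equilibria are bounded or converge in mean square. With additive noise, convergence is a Diophantine condition. In an example with constant coefficients, the uniform games converge for every irrational algebraic horizon $T>1$, but fail to converge on a set of horizons of Hausdorff dimension $4/5$.

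## 1. Introduction

Let $W$ be a scalar Brownian motion with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. A controller who starts at time $t$ from $\xi\in L^2_{\mathcal F_t}(\Omega;\mathbb R^n)$ uses on $[t,T]$ the model
$$dX=\big[AX+\tilde A\,\mathbb E_tX+Bu+\tilde B\,\mathbb E_tu\big]ds+\big[CX+\tilde C\,\mathbb E_tX+Du+\tilde D\,\mathbb E_tu\big]dW,\quad X(t)=\xi,\tag{1.1}$$
and the cost functional
$$\begin{aligned}J(u;t,\xi)=\tfrac12\mathbb E_t\Big\{&\int_t^T\big[\langle QX,X\rangle+\langle\tilde Q\mathbb E_tX,\mathbb E_tX\rangle+\langle Ru,u\rangle+\langle\tilde R\mathbb E_tu,\mathbb E_tu\rangle\big]ds\\&+\langle GX(T),X(T)\rangle+\langle\tilde G\mathbb E_tX(T),\mathbb E_tX(T)\rangle\Big\}.\end{aligned}\tag{1.2}$$
Deterministic inhomogeneous terms can be included by adjoining a constant coordinate to the state.

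Minimizing (1.2) is time inconsistent. Selves with different starting times even assign different states to the same control, so a definition of equilibrium must first choose a state process. Reasoning by analogy, Wang [11] chose
$$d\mathscr X=(\mathscr A\mathscr X+\mathscr Bu)\,ds+(\mathscr C\mathscr X+\mathscr Du)\,dW,\qquad \mathscr X(0)=x,\tag{1.3}$$
where $\mathscr A=A+\tilde A$, and $\mathscr B,\mathscr C,\mathscr D,\mathscr Q,\mathscr R,\mathscr G$ are defined likewise. He characterized the resulting open-loop equilibrium controls, derived a Riccati system, and proved uniqueness when that system has a regular solution.

With finitely many selves there is an obvious state process: each self runs (1.1) until the next one takes over. This suggests a test of the definition.

**Problem (G).** Suppose Wang's equilibrium control exists and is unique. Do the games among finitely many selves have Nash equilibria, and do these converge to it as the mesh tends to zero?

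Open-loop equilibrium controls were introduced and studied by Hu, Jin and Zhou [4, 5]. Ni, Zhang and Krstic [8] treated a discrete-time mean-field version. For conditional mean-field dynamics, Yong [14] and H. Wang and Yong [10] proved convergence of multi-person games to *closed-loop* equilibria, whose Riccati equations are symmetric; see also [12]. Other convergence theorems are due to Czichowsky [2], for mean-variance problems, and to Desmettre [3], for Markov equilibria with actions held fixed between grid points.

The closest work to ours is that of Nguwi and Privault [7], who obtain open-loop equilibria as weak limits of $n$-person games. They have a compact control set, an uncontrolled diffusion, and no conditional expectations in the dynamics. We know of no earlier treatment of Problem (G).

Under the positivity and regularity hypotheses (H1)–(H2) below, let $P^*$ be the first component of the solution of Wang's Riccati system. The continuous-time theory inverts only $\mathscr R+\mathscr D^\top P^*\mathscr D$. We find that the games are governed by $R+D^\top P^*D$.

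- If this matrix is never singular, all fine games have unique equilibria, which converge (Theorem 3.1).
- Suppose it has exactly one singular time, nondegenerate in the sense of (H3), with index $\rho$. A fine game has an equilibrium if and only if $\rho>0$ and its partition avoids one explicitly constructed time (Theorem 3.2).
- Under (H3), for $\rho>0$ and uniform partitions, we characterize boundedness of the equilibria and find the exact order of the error whenever they are bounded. For $\rho>1$ their norms tend to infinity (Theorem 4.1).
- If moreover the noise in (1.3) is additive, convergence is equivalent to a Diophantine condition, with thresholds $\rho=1/3$ and $\rho=1$ (Corollary 4.1).

For instance, take the cost $\frac12\mathbb E_t[\int_t^Tu^2ds+|X(T)|^2]$ with $T>1$, and
$$dX_1=\mathbb E_tu\,ds+(1+u-\mathbb E_tu)\,dW,\qquad dX_2=(u-\mathbb E_tu)(6\,ds+2\,dW).\tag{1.4}$$
Wang's equilibrium is the classical regulator $u^*=-\mathscr X_1/(1+T-s)$. The games with $N$ equal periods converge to it in mean square if and only if
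$$N^{3/2}\operatorname{dist}(N/T,\mathbb Z)\to\infty .$$

Section 2 gives the definitions and hypotheses. Section 3 treats existence of Nash equilibria, and Section 4 their convergence across a singular time. Section 5 contains some final remarks.

## 2. Preliminaries

The initial state $x\in\mathbb R^n$ is fixed. Controls belong to $L^2_{\mathbb F}(0,T;\mathbb R^m)$, with norm $\|u\|^2=\mathbb E\int_0^T|u|^2ds$. Convergence of controls always refers to this norm. The letter $K$ denotes constants independent of the partition, and $a\asymp b$ means $K^{-1}b\le a\le Kb$.

**(H1)** All coefficients are deterministic and $C^1$ on $[0,T]$. The weights are symmetric, with $Q,\mathscr Q,G,\mathscr G\ge0$ and $R,\mathscr R>0$.

**Definition 2.1** ([11]). A control $u$, with state $\mathscr X$ given by (1.3), is an *open-loop equilibrium control* if, for all $t<T$ and $v\in L^2_{\mathcal F_t}(\Omega;\mathbb R^m)$,
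$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-1}\big[J(u+v1_{[t,t+\varepsilon)};t,\mathscr X(t))-J(u;t,\mathscr X(t))\big]\ge0 .$$

For a partition $\pi=\{0=t_0<\dots<t_N=T\}$, put $I_k=(t_k,t_{k+1}]$, $h_k=t_{k+1}-t_k$ and $h=\max_kh_k$. The *realized state* of a control $u$ is the continuous process $X$ with $X(0)=x$ that solves (1.1) with $t=t_k$ on each $I_k$.

**Definition 2.2.** A control $u$ is a *Nash equilibrium for $\pi$* if, for every $k$ and every control $v$ vanishing outside $I_k$,
$$J(u+v;t_k,X(t_k))\ge J(u;t_k,X(t_k))\quad\text{a.s.}$$

As in Definition 2.1, each self uses her own model up to time $T$, and a deviation leaves the control processes of the other selves unchanged.

Let $\Gamma,\Sigma$ solve
$$\begin{aligned}&\dot\Gamma+\Gamma A+A^\top\Gamma+C^\top\Gamma C+Q=0,&&\Gamma(T)=G,\\&\dot\Sigma+\Sigma\mathscr A+\mathscr A^\top\Sigma+\mathscr C^\top\Gamma\mathscr C+\mathscr Q=0,&&\Sigma(T)=\mathscr G.\end{aligned}\tag{2.1}$$
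To a control $u$ we attach the backward equations
$$\begin{aligned}dy&=-\big[A^\top y+C^\top z+(\Gamma B+C^\top\Gamma D)u\big]ds+z\,dW,&&y(T)=0,\\dp&=-\big[\mathscr A^\top p+\mathscr C^\top z+(\Sigma\mathscr B+\mathscr C^\top\Gamma\mathscr D)u\big]ds+z'dW,&&p(T)=0.\end{aligned}\tag{2.2}$$
For an $n\times n$ matrix function $U$, consider the system
$$\left\{\begin{aligned}&\tfrac{d}{ds}(P-\Gamma)+(P-\Gamma)(\mathscr A+\mathscr B\Theta)+A^\top(P-\Gamma)\\&\qquad+C^\top(U-\Gamma)(\mathscr C+\mathscr D\Theta)+(\Gamma B+C^\top\Gamma D)\Theta=0,\\&\dot\Pi+\Pi(\mathscr A+\mathscr B\Theta)+\mathscr A^\top\Pi+\mathscr C^\top U(\mathscr C+\mathscr D\Theta)+\mathscr Q=0,\\&\Theta=-(\mathscr R+\mathscr D^\top U\mathscr D)^{-1}(\mathscr B^\top\Pi+\mathscr D^\top U\mathscr C),\qquad P(T)=G,\quad\Pi(T)=\mathscr G.\end{aligned}\right.\tag{2.3}$$
Wang's Riccati system is the case $U=P$, his unknowns being $P_1=-P$ and $P_1+P_2=-\Pi$.

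**(H2)** System (2.3) with $U=P$ has a $C^1$ solution $(P^*,\Pi^*,\Theta^*)$ on $[0,T]$, with $\mathscr R+\mathscr D^\top P^*\mathscr D$ invertible throughout.

Let $\mathscr X^*$ solve (1.3) under the feedback $u^*=\Theta^*\mathscr X^*$.

**Proposition 2.1** (Wang). *Under (H1)–(H2), $u^*$ is the unique open-loop equilibrium control.*

This is essentially [11, Theorems 3.2 and 4.1]. We recall the argument because the terms called $Q_i$ appear with reversed signs in the Riccati system of the arXiv version.

*Proof.* By [11, Theorem 3.1], $u$ is an equilibrium control if and only if $\mathscr R+\mathscr D^\top\Gamma\mathscr D\ge0$, which follows from (H1), and
$$\mathscr Ru+\mathscr B^\top(\Sigma\mathscr X+p)+\mathscr D^\top\big[\Gamma(\mathscr C\mathscr X+\mathscr Du)+z\big]=0.$$
Put $v=u-\Theta^*\mathscr X$, $y_0=y-(P^*-\Gamma)\mathscr X$ and $p_0=p-(\Pi^*-\Sigma)\mathscr X$. Let $z_0$ be the diffusion coefficient of $y_0$. The condition becomes
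$$(\mathscr R+\mathscr D^\top P^*\mathscr D)v+\mathscr B^\top p_0+\mathscr D^\top z_0=0.$$
By (2.3), the drifts of $y_0,p_0$ are linear in $(y_0,p_0,z_0,v)$, and both processes vanish at $T$. Uniqueness for linear BSDEs shows that the condition holds exactly when $v=0$. ∎

The games involve the following functions of $(s,U)$:
$$\begin{gathered}H=R+D^\top UD,\qquad L=B^\top U+D^\top UC,\qquad M=UB+C^\top UD,\\ \eta=\det H,\qquad S=H^\#L,\qquad\kappa=\operatorname{tr}(H^\#D^\top MSD).\end{gathered}$$
Here $H^\#$ is the adjugate of $H$, equal to $1$ when $m=1$. Put $\eta^*(s)=\eta(s,P^*(s))$. We call a zero of $\eta^*$ a *singular time*.

**(H3)** There is exactly one singular time $\tau$. It lies in $(0,T)$, and $\dot\eta^*(\tau)\neq0$. At $(\tau,P^*(\tau))$,
$$\alpha:=\operatorname{tr}(H^\#D^\top M)\ne0,\qquad\beta:=\operatorname{tr}(H^\#LD)\ne0,\qquad\mathbb E\big|S(\mathscr C+\mathscr D\Theta^*)\mathscr X^*(\tau)\big|^2>0 .$$

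The *index* of the singular time is
$$\rho=-\frac{\beta}{2\alpha}.$$
At $(\tau,P^*(\tau))$ the matrix $H^\#$ has rank one, say $H^\#=rl^\top$ with $|r|=1$. With $\ell=L^\top l$, we have at this point
$$S=r\ell^\top,\qquad\ell^\top Dr=\beta,\qquad\kappa=\alpha\beta.\tag{2.4}$$
Thus the last condition in (H3) says that the noise at time $\tau$ has a component in the direction $\ell$.

**Definition 2.3.** The noise is *additive* if $\mathscr D=0$, the first $n-1$ columns of $\mathscr C$ vanish, the last rows of all coefficients in (1.1) vanish, and $x_n=1$.

In this case the last coordinate is constant, and (1.3) has a deterministic diffusion coefficient.

## 3. Existence of Nash equilibria

From now on (H1)–(H2) hold, and either there is no singular time or (H3) holds.

### 3.1 Some useful lemmas

As in Yong [13], we split each process into a mean and a fluctuation. On $I_k$ write $\bar f=\mathbb E_{t_k}f$ and $\check f=f-\bar f$. With $\sigma=\mathscr C\bar X+\mathscr D\bar u$, the realized state satisfies
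$$d\bar X=(\mathscr A\bar X+\mathscr B\bar u)ds,\qquad d\check X=(A\check X+B\check u)ds+(C\check X+D\check u+\sigma)dW,\tag{3.1}$$
starting from $\bar X=X(t_k)$ and $\check X=0$. Following [11, Lemma 3.3], set
$$\check Y=\Gamma\check X+\check y,\qquad\bar Y=\Sigma\bar X+\bar p,\qquad Z=\Gamma(C\check X+D\check u+\sigma)+z.\tag{3.2}$$
Then (2.1) and (2.2) give
$$d\check Y=-(A^\top\check Y+C^\top\check Z+Q\check X)ds+Z\,dW,\qquad d\bar Y=-(\mathscr A^\top\bar Y+\mathscr C^\top\bar Z+\mathscr Q\bar X)ds.\tag{3.3}$$

**Lemma 3.1.** *A control $u$ is a Nash equilibrium for $\pi$ if and only if, a.e. on each $I_k$,*
$$R\check u+B^\top\check Y+D^\top\check Z=0,\qquad\mathscr R\bar u+\mathscr B^\top\bar Y+\mathscr D^\top\bar Z=0.\tag{3.4}$$

*Proof.* Fix $k$ and continue (3.1)–(3.3) up to $T$ with the conditioning time $t_k$. This gives the state in the model of self $k$, and $\check Y(T)=G\check X(T)$, $\bar Y(T)=\mathscr G\bar X(T)$.

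Let $X^v$ be the change in this state caused by a deviation $v$. Apply Itô's formula to $\langle\check Y,\check X^v\rangle+\langle\bar Y,\bar X^v\rangle$. It shows that the cost changes by
$$\mathbb E_{t_k}\int_{I_k}\big[\langle R\check u+B^\top\check Y+D^\top\check Z,\check v\rangle+\langle\mathscr R\bar u+\mathscr B^\top\bar Y+\mathscr D^\top\bar Z,\bar v\rangle\big]ds+J(v;t_k,0).$$
The last term is quadratic in $v$, and it is nonnegative by (H1). Since $\check v$ and $\bar v$ can be chosen separately, the assertion follows. ∎

To decouple these equations, we construct deterministic functions $(P,\Pi,\Theta,U)$, depending on $\pi$, backward from $T$. On $I_k$ put $U(t_{k+1})=P(t_{k+1})$ and solve
$$\dot U+UA+A^\top U+C^\top UC+Q+M\Psi=0,\qquad\Psi=-H^{-1}L=-S/\eta.\tag{3.5}$$
If $\eta(s,U(s))$ reaches zero at some $s_0\in I_k$, possibly $s_0=t_{k+1}$, we call $I_k$ *blocked*. In that case we restart (3.5) from
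$$U(s_0-)=U(s_0)+h^{1/4}(MS)(s_0,U(s_0)).\tag{3.6}$$
Finally, $(P,\Pi,\Theta)$ solves (2.3) with this $U$, and $P,\Pi$ are continuous on $[0,T]$. The restart is needed only to prove nonexistence.

Put $\omega=h^{1/4}$ if some interval is blocked, and $\omega=h^{1/2}$ otherwise.

**Lemma 3.2.** *For small $h$ the construction is well defined, with at most one restart in each interval, and*
$$|P-P^*|+|\Pi-\Pi^*|+|U-P^*|+|\Theta-\Theta^*|+|\dot P-\dot P^*|\le K\omega.\tag{3.7}$$
*If there is no singular time, no interval is blocked and $|\Psi|\le K$. Under (H3) the following hold.*

*(i) The function $\eta(s,P(s))$ has a unique zero $\tau_\pi$. Moreover $|\tau_\pi-\tau|\le K\omega$ and $|\eta(s,P(s))|\asymp|s-\tau_\pi|$. For additive noise, $\tau_\pi=\tau$.*

*(ii) If $\rho>0$ and $\tau_\pi\notin\pi$, no interval is blocked and $\Psi$ is bounded, by a constant depending on $\pi$. In every other case some interval is blocked.*

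*(iii) In a blocked interval, $|\Psi|\le Kh^{-1/4}$ on $(t_k,s_0)$.*

*Proof.* **Step 1: one interval.** Suppose $|P(t_{k+1})-P^*(t_{k+1})|\le\varepsilon_0$, where the small constant $\varepsilon_0$ is chosen below. If $|\eta|$ at $t_{k+1}$ exceeds a fixed positive constant, then $U$ moves by $O(h)$ on $I_k$ and $|\Psi|\le K$. This covers the case without singular times.

Under (H3) put $\varepsilon(s)=|s-\tau|+|U(s)-P^*(\tau)|$. While $U$ stays bounded and $\eta\ne0$, we have $|\eta|\le K\varepsilon(s)$ and $\dot U=MS/\eta+O(1)$. Jacobi's formula $\dot\eta=\operatorname{tr}(H^\#\dot H)$ and (2.4) give
$$\frac d{ds}\eta^2=2\kappa+O(|\eta|)=2\alpha\beta+O(\varepsilon(s)).\tag{3.8}$$
Fix $\varepsilon_1$ so that, for $\varepsilon(s)\le2\varepsilon_1$, both $2\kappa$ and $\frac d{ds}\eta^2$ are within $|\alpha\beta|$ of $2\alpha\beta$. If $\varepsilon(t_{k+1})\ge\varepsilon_1$ and $\varepsilon_0$ is small, then $t_{k+1}$ is bounded away from $\tau$, and the preceding paragraph applies.

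Otherwise (3.8) gives $\int ds/|\eta|\le K\sqrt h$, as long as $\eta\neq0$ and $\varepsilon(s)\le2\varepsilon_1$. Hence $U$ moves by $O(\sqrt h)$, stays in this region, and has a limit at $t_k$ or at the first zero $s_0$ of $\eta$.

After a restart, $\eta=h^{1/4}\kappa+O(h^{1/2})$. By (3.8), $\eta^2$ then changes by only $O(h)$. Thus $|\eta|\asymp h^{1/4}$ on the rest of the interval, which gives (iii). In all cases $|U-P(t_{k+1})|\le K\omega$ on $I_k$.

**Step 2: the whole horizon.** By (H2), the right-hand sides of (2.3) are Lipschitz in $(P,\Pi,U)$ near $(P^*,\Pi^*,P^*)$. As long as $|P-P^*|+|\Pi-\Pi^*|\le\varepsilon_0$, Step 1 gives $|U-P|\le K\omega$. Gronwall's inequality then gives $|P-P^*|+|\Pi-\Pi^*|\le K\omega$. For small $h$ the bound $\varepsilon_0$ is therefore never reached, and (3.7) follows.

**Step 3: assertion (i).** By (3.7), $\eta(s,P(s))-\eta^*(s)$ and its derivative are $O(\omega)$. Since $\tau$ is a simple zero, the first assertions follow.

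For additive noise, multiply (2.3) on the right by $E=\operatorname{diag}(1,\dots,1,0)$. We have $\mathscr D=0$, $\mathscr CE=0$, $E\mathscr A=\mathscr A$ and $E\mathscr B=\mathscr B$. So $(PE,\Pi E)$ solves a closed system that does not contain $U$. Hence $PE=P^*E$. Since $ED=D$, we get $\eta(s,P(s))=\eta^*(s)$.

**Step 4: assertion (ii).** If $\rho>0$, then $\alpha\beta<0$, and near $\tau$ the quantity $\eta^2$ increases as $s$ decreases. So $I_k$ is blocked exactly when $t_{k+1}=\tau_\pi$. If no interval is blocked, then $\inf|\eta|>0$.

If $\rho<0$, take the interval $I_k$ containing $\tau_\pi$. At its right endpoint $\eta^2\le Kh_k^2$, and going backward $\eta^2$ decreases at rate at least $\alpha\beta$. It vanishes within time $Kh_k^2<h_k$, so $I_k$ is blocked. ∎

For any deterministic matrix function $U$, put
$$\Delta=\check Y-U\check X,\qquad\zeta=Z-U(C\check X+D\check u+\sigma).$$
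Then
$$R\check u+B^\top\check Y+D^\top\check Z=H\check u+L\check X+B^\top\Delta+D^\top\check\zeta.\tag{3.9}$$
The next lemma shows that a singular $H$ imposes an exact constraint on the state.

**Lemma 3.3.** *Let $u$ be a Nash equilibrium and $s_0\in I_k$. Suppose that $\check Y(s_0)=U_0\check X(s_0)$ for a deterministic matrix $U_0$ with $\eta(s_0,U_0)=0$. Then $S(s_0,U_0)\check X(s_0)=0$ a.s.*

*Proof.* Define $\Delta,\zeta$ using the constant matrix $U_0$, and put $a=s_0-s$. We have $d\Delta=f\,ds+\zeta\,dW$ with $f$ square integrable, and $\Delta(s_0)=0$. Hence $\Delta(s)=-\mathbb E_s\int_s^{s_0}f$, so $\mathbb E|\Delta|^2/a$ is bounded. Also
$$\frac d{ds}\frac{\mathbb E|\Delta|^2}{a}=\frac{\mathbb E|\Delta|^2}{a^2}+\frac{2\mathbb E\langle\Delta,f\rangle+\mathbb E|\zeta|^2}{a}\ge\frac{\mathbb E|\zeta|^2}a-\mathbb E|f|^2 .$$
Therefore $\int_{t_k}^{s_0}a^{-1}\mathbb E(|\Delta|^2+|\zeta|^2)ds<\infty$.

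The expression (3.9) vanishes. Multiply it by $H^\#(s_0,U_0)$ and use $H^\#(s_0,U_0)H(s,U_0)=O(a)$. This gives
$$\int_{t_k}^{s_0}\frac{\mathbb E|H^\#(s_0,U_0)L(s,U_0)\check X(s)|^2}{s_0-s}\,ds<\infty .$$
The numerator is continuous, so it vanishes at $s_0$. ∎

**Lemma 3.4.** *For small $h$, every Nash equilibrium satisfies*
$$\check u=\Psi\check X,\qquad\bar u=\Theta\bar X,\tag{3.10}$$
*and $S(s_0,U(s_0))\check X(s_0)=0$ at every restart time $s_0$. Conversely, if no interval is blocked and $\Psi$ is bounded, then (3.10) defines a Nash equilibrium.*

*Proof.* As in the uniqueness proofs of [5, 11], we subtract the expected decoupling. We show by backward induction that
$$y(t_k)=(P-\Gamma)(t_k)X(t_k),\qquad p(t_k)=(\Pi-\Sigma)(t_k)X(t_k).\tag{3.11}$$
This is trivial for $k=N$. Assume it for $k+1$, and put on $I_k$
$$v=\check u-\Psi\check X,\quad v_1=\bar u-\Theta\bar X,\quad\Delta_1=\bar Y-\Pi\bar X,\quad\Delta_2=\bar y-(P-\Gamma)\bar X .$$
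By (3.2), $\Delta,\Delta_1,\Delta_2$ vanish at $t_{k+1}$. Wherever $\eta\ne0$, equations (3.3), (3.5) and the first condition in (3.4) give
$$d\Delta=-(A^\top\Delta+C^\top\check\zeta+Mv)ds+\zeta\,dW,\qquad Hv+B^\top\Delta+D^\top\check\zeta=0.\tag{3.12}$$
Eliminate $v$ and note that $\mathbb E|\check\zeta|^2\le\mathbb E|\zeta|^2$. Itô's formula for $|\Delta|^2$ and Gronwall's inequality give $\Delta=\zeta=v=0$, going backward as long as $\eta\neq0$.

At a restart time, continuity gives $\check Y(s_0)=U(s_0)\check X(s_0)$. Lemma 3.3 yields the stated constraint. By (3.6) we then also have $\check Y(s_0)=U(s_0-)\check X(s_0)$, and the argument continues down to $t_k$.

Consequently $\bar Z=U\sigma$ and $\bar z=(U-\Gamma)\sigma$. By (2.3), (3.3) and the second condition in (3.4),
$$\dot\Delta_1=-\mathscr A^\top\Delta_1-(\Pi\mathscr B+\mathscr C^\top U\mathscr D)v_1,\qquad(\mathscr R+\mathscr D^\top U\mathscr D)v_1+\mathscr B^\top\Delta_1=0.\tag{3.13}$$
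Hence $\Delta_1=v_1=0$. Now (2.2) and (2.3) give $\dot\Delta_2=-A^\top\Delta_2$, so $\Delta_2=0$. Letting $s\downarrow t_k$ proves (3.11).

For the converse, (3.10) defines a square integrable control with $v=v_1=0$. Run the same induction. The differential equations alone give $\Delta=\zeta=\Delta_1=\Delta_2=0$. The algebraic relations in (3.12) and (3.13) therefore hold, and they are exactly (3.4). ∎

Write $\|f\|_j^2=\mathbb E\int_0^{t_j}|f|^2ds$.

**Lemma 3.5.** *For small $h$, every Nash equilibrium satisfies, for all $j$,*
$$\sup_{s\le t_j}\mathbb E|X(s)|^2+\|u\|_j^2+h^{-1}\|\check X\|_j^2\le K(1+\|\check u\|_j^2),\tag{3.14}$$
$$\sup_{s\le t_j}\mathbb E|X(s)-\mathscr X^*(s)|^2+\|u-u^*\|_j^2\le K(\|\check u\|_j^2+\omega^2),\tag{3.15}$$
$$\|\check u\|\le\|u-u^*\|+K\sqrt h.\tag{3.16}$$

*Proof.* We have $u=\Theta\bar X+\check u$ with $|\Theta|\le K$, so Gronwall's inequality bounds the first two terms in (3.14). For the third, integrate the following bound over $I_k$ and sum over $k$:
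$$\mathbb E|\check X(s)|^2\le\mathbb E|X(s)-X(t_k)|^2\le K\,\mathbb E\int_{I_k}(|X|^2+|u|^2).$$

The drift of $X$ is $\mathscr AX+\mathscr Bu-\tilde A\check X-\tilde B\check u$, and its diffusion coefficient has the same form. Moreover
$$u-\Theta^*X=\check u-\Theta^*\check X+(\Theta-\Theta^*)\bar X .$$
Thus $X$ solves the equation of $\mathscr X^*$, up to drift and diffusion terms of norm at most $K(\|\check u\|_j+\omega)$. This gives (3.15).

Finally, $f\mapsto\check f$ is an orthogonal projection, and it maps $u^*$ to a process of norm $O(\sqrt h)$. This gives (3.16). ∎

### 3.2 The case without singular times

**Theorem 3.1.** *Suppose (H1)–(H2) hold and $R+D^\top P^*D$ is invertible on $[0,T]$. Then every partition of sufficiently small mesh $h$ has a unique Nash equilibrium $u^\pi$, and $\|u^\pi-u^*\|\le K\sqrt h$.*

*Proof.* Lemmas 3.2 and 3.4 give existence, uniqueness and $\|\check u\|\le K\|\check X\|$. For small $h$, (3.14) then yields $\|\check u\|^2\le Kh$. Apply (3.15). ∎

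**Remark 3.1.** If $\tilde R=\tilde D=0$, the extra hypothesis is part of (H2). Singular times therefore require $\mathbb E_tu$ to enter the diffusion or the cost, as it does in [11]. Convexity does not exclude them. Indeed, by (3.11), $P^*-\Gamma$ records how later controls vary with the state, and it has no definite sign.

**Remark 3.2.** Suppose that self $k$ may use only $\mathcal F_{t_k}$-measurable controls. The first condition in (3.4) is then replaced by $\check u=0$. The same proof, with $\Psi=0$ in (3.5) and no restarts, gives the conclusion of Theorem 3.1 under (H1)–(H2) alone. The phenomena below thus come from a self's ability to react to noise during her own period.

### 3.3 The case of one singular time

Let $\Phi$ and $\Phi^*$ be the transition matrices of $\mathscr A+\mathscr B\Theta$ and $\mathscr A+\mathscr B\Theta^*$. Put $C_0=(\mathscr C+\mathscr D\Theta^*)(\tau)$ and $g_0=C_0^\top\ell$. The next estimate requires no bound on the equilibrium.

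**Lemma 3.6.** *Under (H3) there are $c,\varepsilon>0$ such that, for small $h$, every Nash equilibrium satisfies*
$$\mathbb E|g^\top X(t_k)|^2\ge c\qquad\text{whenever } g\in\mathbb R^n,\quad |t_k-\tau|+|g-g_0|\le\varepsilon .$$

*Proof.* By (H3), $g_0^\top\mathscr X^*(\tau)\ne0$ in $L^2$. So we can fix $t<\tau$ with $g_0^\top\Phi^*(\tau,t)\mathscr X^*(t)\ne0$ in $L^2$. Let $t_j$ be the last grid point not exceeding $t$.

By (3.7), $|\Psi|\le K$ on $[0,t]$. Hence (3.14) gives $\|\check u\|_j^2\le Kh$, and (3.15) gives $X(t_j)\to\mathscr X^*(t)$ in $L^2$ as $h\to0$. By (3.10) and the tower property, $\mathbb E_{t_j}X(t_k)=\Phi(t_k,t_j)X(t_j)$ for $k\ge j$. Therefore
$$\mathbb E|g^\top X(t_k)|^2\ge\mathbb E|g^\top\Phi(t_k,t_j)X(t_j)|^2 .$$
For small $\varepsilon$ and $h$, the right side is close to $\mathbb E|g_0^\top\Phi^*(\tau,t)\mathscr X^*(t)|^2>0$. ∎

**Theorem 3.2.** *Suppose (H1)–(H3) hold. A partition $\pi$ of sufficiently small mesh has a Nash equilibrium if and only if*
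$$\rho>0\quad\text{and}\quad\tau_\pi\notin\pi .$$
*The equilibrium $u^\pi$ is then unique and given by (3.10).*

*Proof.* $\Longleftarrow$ Existence and uniqueness follow from Lemmas 3.2(ii) and 3.4.

$\Longrightarrow$ Suppose the assertion fails. Then there are partitions with $h\to0$, each having a Nash equilibrium and a blocked interval $I_k$ with restart time $s_0$. By (3.7), $s_0\to\tau$ and $U(s_0)\to P^*(\tau)$. Multiply the constraint of Lemma 3.4 by $r^\top$. By (2.4) we obtain
$$\ell_\pi^\top\check X(s_0)=0,\qquad\ell_\pi\to\ell .$$

On $(t_k,s_0]$ we have $\check X=\Xi X(t_k)$, where $\Xi(t_k)=0$ and
$$d\Xi=(A+B\Psi)\Xi\,ds+\big[(C+D\Psi)\Xi+(\mathscr C+\mathscr D\Theta)\Phi(s,t_k)\big]dW .$$
The matrix process $\Xi$ is independent of $\mathcal F_{t_k}$. Put $a=s_0-t_k>0$ and $w=W(s_0)-W(t_k)$. Lemma 3.2(iii) gives $a|\Psi|^2\le K\sqrt h$. Hence $\mathbb E|\Xi|^2\le Ka$, and then
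$$\mathbb E|\Xi(s_0)-C_0w|^2=o(a).$$

Multiply the constraint by $w/a$ and apply $\mathbb E_{t_k}$. This gives $g_\pi^\top X(t_k)=0$ a.s., where
$$g_\pi^\top=a^{-1}\ell_\pi^\top\mathbb E[w\,\Xi(s_0)]\to g_0^\top .$$
That contradicts Lemma 3.6. ∎

**Remark 3.3.** If $P^*(\tau)$ is symmetric, then $\alpha=\beta$ and $\rho=-1/2$. A positive index is possible only because the open-loop Riccati system is not symmetric.

## 4. Convergence of Nash equilibria

In this section (H3) holds, $\rho>0$, $h$ is small and $\tau_\pi\notin\pi$. In particular $\omega=\sqrt h$. By Lemma 3.5, the error is governed by the energies
$$\nu_k=\mathbb E\int_{I_k}|\check u|^2ds=\int_{I_k}\operatorname{tr}(\Psi V\Psi^\top)ds,\qquad V=\mathbb E[\check X\check X^\top].$$
Since $\sigma$ is $\mathcal F_{t_k}$-measurable, $\mathbb E[\check X\sigma^\top]=0$. So, with $F=\mathbb E[\sigma\sigma^\top]$,
$$\dot V=(A+B\Psi)V+V(A+B\Psi)^\top+(C+D\Psi)V(C+D\Psi)^\top+F,\qquad V(t_k+)=0.\tag{4.1}$$
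The solution of (4.1) is linear in $F$, and it is nonnegative when $F\ge0$.

Put $d_k=|t_{k+1}-\tau_\pi|$. Define $\varphi_q(\xi)=\xi$ for $0\le\xi\le1$, and $\varphi_q(\xi)=\xi^q$ for $\xi\ge1$.

**Lemma 4.1.** *For each $\lambda\ge1$ there are $\varepsilon,K>0$ with the following property. Suppose $d_k+\sqrt h\le\varepsilon$. Let $V$ solve (4.1) for some $F\ge0$ with $\operatorname{tr}F\le\lambda$ and $\ell^\top F\ell\ge1/\lambda$. Then*
$$K^{-1}w_k^-\le\int_{I_k}\operatorname{tr}(\Psi V\Psi^\top)ds\le Kw_k^+,\qquad w_k^\pm=h_k\,\varphi_{\rho\pm K\sqrt h}\big(h_k/d_k^2\big).$$

*Proof.* Put $\epsilon=d_k+\sqrt h$. By Lemma 3.2, $|s-\tau|+|U-P^*(\tau)|+|\eta|\le K\epsilon$ on $I_k$. Let $b=D(\tau)r/\beta$, so that $\ell^\top b=1$. By (2.4),
$$\eta\Psi=-r\ell^\top+O(\epsilon),\quad\eta(C+D\Psi)=-\beta b\ell^\top+O(\epsilon),\quad\eta^2(A+B\Psi)=O(\epsilon).$$
With $\mu=\ell^\top V\ell$, equation (4.1) becomes
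$$\dot V=\eta^{-2}\big[\beta^2\mu\,bb^\top+O(\epsilon\operatorname{tr}V)\big]+F.$$

We first show that $\mu$ controls all of $V$. Let $\gamma=|b|^2+\lambda^2$ and $\phi=\gamma\mu-\operatorname{tr}V$. Since $\gamma\,\ell^\top F\ell\ge\operatorname{tr}F$, for small $\epsilon$ we have
$$\dot\phi\ge\eta^{-2}\big[\beta^2\lambda^2\mu-K\epsilon(\gamma\mu-\phi)\big]\ge K\epsilon\,\eta^{-2}\phi .$$
As $\phi$ starts from zero, $\phi\ge0$. Thus $\operatorname{tr}V\le\gamma\mu$.

It follows that
$$\dot\mu=\theta\mu+\ell^\top F\ell,\qquad\theta=\eta^{-2}(\beta^2+O(\epsilon)),\qquad\operatorname{tr}(\Psi V\Psi^\top)\asymp\theta\mu .$$
Solving this scalar equation gives
$$\int_{I_k}\theta\mu\,ds=\int_{I_k}\ell^\top F(s)\ell\,\Big[\exp\Big(\int_s^{t_{k+1}}\theta\Big)-1\Big]ds.\tag{4.2}$$
By (3.8), $\theta=-(\rho+O(\epsilon))\frac d{ds}\log\eta^2$, and $\eta^2$ is monotone. The exponential in (4.2) therefore equals $(\eta(s)^2/\eta(t_{k+1})^2)^{q(s)}$, with $|q(s)-\rho|\le K\epsilon$. By (3.8) and Lemma 3.2(i),
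$$\frac{\eta(s)^2}{\eta(t_{k+1})^2}-1\asymp\frac{t_{k+1}-s}{d_k^2}.$$
Uniformly for $q\in[\rho/2,2\rho]$,
$$(1+\xi)^q-1\asymp\varphi_q(\xi),\qquad\int_0^{h_k}\varphi_q(a/d_k^2)\,da\asymp h_k\varphi_q(h_k/d_k^2).$$
This proves the estimate with exponents $\rho\pm K\epsilon$. The exponent matters only when $d_k^2<h_k$, and then $\epsilon\le2\sqrt h$. ∎

Let $\pi_N$ be the partition into $N$ equal intervals, and put
$$\delta_N=\operatorname{dist}(N\tau_{\pi_N}/T,\mathbb Z).$$
For large $N$, Theorem 3.2 says that the equilibrium $u^N$ exists exactly when $\delta_N>0$. Let $\lambda_N=\log N$ if $\rho=1/2$, and $\lambda_N=1$ otherwise. Define
$$\mathcal E_N=\lambda_NN^{-1/2}+N^{\rho-1}\delta_N^{-2\rho}.$$

**Theorem 4.1.** *Suppose (H1)–(H3) hold and $\rho>0$.*

*(i) Let $N\to\infty$ along any sequence with $\delta_N>0$. Then $\|u^N\|$ is bounded if and only if $\mathcal E_N$ is bounded. In that case, with constants depending on the bound,*
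$$\|u^N-u^*\|^2\asymp\mathcal E_N .$$
*In particular, $u^N\to u^*$ if and only if $\mathcal E_N\to0$, which is impossible for $\rho\ge1$.*

*(ii) If $\rho>1$, then $\|u^\pi\|\to\infty$ and $J(u^\pi;0,x)\to\infty$ along every sequence of partitions with $h\to0$ for which equilibria exist.*

*Proof.* **Step 1: upper bound.** On $I_k$ we have $\sigma=(\mathscr C+\mathscr D\Theta)\Phi(s,t_k)X(t_k)$, so $F\le K\mathbb E|X(t_k)|^2I$. Compare with the solution of (4.1) for $F=I$. Lemma 4.1 gives, for small $d_k$,
$$\nu_k\le Kw_k^+\,\mathbb E|X(t_k)|^2 .$$
The same bound holds on the remaining intervals, where $|\Psi|\le K$ and hence $\nu_k\le Kh_k^2\,\mathbb E|X(t_k)|^2$. By (3.14), $\nu_k\le Kw_k^+(1+\sum_{j<k}\nu_j)$. Therefore
$$\|\check u\|^2\le\exp\Big(K\sum_kw_k^+\Big)-1.\tag{4.3}$$

**Step 2: lower bound.** Suppose $\|u\|$ is bounded. Then $\operatorname{tr}F$ is bounded by (3.14). Also $\ell^\top F\ell=\mathbb E|g^\top X(t_k)|^2$, where $g^\top=\ell^\top(\mathscr C+\mathscr D\Theta)\Phi(s,t_k)$. For small $d_k$ and $h$, Lemma 3.6 bounds this from below. Lemma 4.1 then gives a fixed $\varepsilon>0$ such that
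$$\|\check u\|^2\ge K^{-1}\sum_{d_k\le\varepsilon}w_k^-.\tag{4.4}$$

**Step 3: proof of (i).** Here $h_k=h=T/N$. The smallest $d_k$ equals $h\delta_N$. The others are at least $h/2$, and the $j$-th of them is comparable to $jh$. For these terms, replacing $\rho\pm K\sqrt h$ by $\rho$ changes $w_k^\pm$ by a bounded factor. Their contribution to either sum is therefore comparable to
$$h^{1-\rho}\sum_{1\le j\le h^{-1/2}}j^{-2\rho}+\sum_{j>h^{-1/2}}j^{-2}\asymp\begin{cases}h^{1/2},&\rho<1/2,\\h^{1/2}\log(1/h),&\rho=1/2,\\h^{1-\rho},&\rho>1/2.\end{cases}$$

The remaining term is $h(h\delta_N^2)^{-q}$, with $q=\rho\pm K\sqrt h$. Suppose this expression is bounded for one of these exponents or for $q=\rho$. Then $|\log(h\delta_N^2)|\le K\log(1/h)$, so the three expressions are comparable. For $q=\rho$ it equals $h^{1-\rho}\delta_N^{-2\rho}$, which is at least $h^{1-\rho}$.

Consequently, if $\|u^N\|$ is bounded, (4.4) gives $\mathcal E_N\le K\|\check u\|^2\le K$. If $\mathcal E_N$ is bounded, (4.3) gives $\|\check u\|^2\le K\mathcal E_N$, and (3.14) bounds $\|u^N\|$. In either case $\|\check u\|^2\asymp\mathcal E_N$. Since $h=o(\mathcal E_N)$, (3.15) and (3.16) give $\|u^N-u^*\|^2\asymp\mathcal E_N$.

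**Step 4: proof of (ii).** The interval containing $\tau_\pi$ has $d_k\le h_k$. Hence $w_k^-\ge h_k^{1-\rho+K\sqrt h}\to\infty$. By (4.4), no subsequence of the equilibria is bounded. Finally, (H1) gives $J(u;0,x)\ge K^{-1}\|u\|^2$. ∎

We say that *the uniform games converge* if $u^N$ exists for all large $N$ and $u^N\to u^*$.

**Corollary 4.1.** *Suppose (H1)–(H3) hold, $\rho>0$, and the noise is additive. Put $\vartheta=\tau/T$ and $\chi=(1-\rho)/(2\rho)$. The uniform games converge if and only if*
$$N^{\chi}\operatorname{dist}(N\vartheta,\mathbb Z)\to\infty.\tag{4.5}$$
*Consequently:*

*(i) If $\rho\ge1$, no subsequence of the equilibria converges to $u^*$.*

*(ii) If $1/3\le\rho<1$, the uniform games do not converge, but some subsequence of the equilibria converges to $u^*$.*

*(iii) If $\rho<1/3$, the set of $\vartheta\in(0,1)$ violating (4.5) has Hausdorff dimension $4\rho/(1+\rho)<1$. It contains all rational and Liouville numbers in $(0,1)$, and no irrational algebraic number.*

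*Proof.* By Lemma 3.2(i), $\delta_N=\operatorname{dist}(N\vartheta,\mathbb Z)$. The second term of $\mathcal E_N$ equals $(N^\chi\delta_N)^{-2\rho}$. Theorems 3.2 and 4.1 give the criterion and (i).

In case (ii), $0<\chi\le1$. By Dirichlet's theorem, $N\delta_N\le1$ for infinitely many $N$, so (4.5) fails. On the other hand $\delta_N+\delta_{N+1}\ge\operatorname{dist}(\vartheta,\mathbb Z)>0$, so $\mathcal E_N\to0$ along a subsequence.

In case (iii), $\chi>1$. For $q>1$, let $\mathcal W_q$ be the set of $\vartheta\in(0,1)$ with $\operatorname{dist}(N\vartheta,\mathbb Z)<N^{-q}$ for infinitely many $N$. It contains the rational and Liouville numbers. It has Hausdorff dimension $2/(1+q)$ by the Jarník–Besicovitch theorem [1, 6], and contains no irrational algebraic number by Roth's theorem [9]. The set violating (4.5) lies between $\mathcal W_\chi$ and $\mathcal W_q$ for every $q\in(1,\chi)$. Since $2/(1+\chi)=4\rho/(1+\rho)$, assertion (iii) follows. ∎

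All these regimes occur with constant coefficients.

**Example 4.1.** Let $n=3$, $m=1$, $x_3=1$ and $T>1$. Take
$$A=\tilde A=C=Q=\tilde Q=0,\quad\mathscr B=e_1,\quad\mathscr C=e_1e_3^\top,\quad\mathscr D=0,\quad R=\mathscr R=1,$$
and $G=\mathscr G=\operatorname{diag}(1,1,0)$. Let $B,D$ be constant vectors whose third entries vanish. Then (H1) holds and the noise is additive.

Put $\psi=(T-s)/(1+T-s)$, so that $\dot\psi=-(1-\psi)^2$. We have $\Gamma=G$, and substitution in (2.3) verifies (H2) with
$$P^*=G-\psi Be_1^\top,\qquad\Pi^*=\operatorname{diag}\Big(1-\psi,\,1,\int_s^TP^*_{11}\Big),\qquad\Theta^*=-(1-\psi)e_1^\top .$$
Neither $u^*$ nor $\mathscr X^*$ depends on $B$ or $D$. On the other hand, along $P^*$,
$$H=1+|D|^2-\psi\langle B,D\rangle D_1,\qquad M=(1-\psi B_1)B,\qquad L=B^\top-\psi|B|^2e_1^\top .$$
The last condition in (H3) reads $Le_1\ne0$ at $\tau$.

**(a)** Let $B=4e_1$ and $D=e_1$. The only nonconstant coordinate satisfies
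$$dX_1=(4u-3\mathbb E_tu)\,ds+(1+u-\mathbb E_tu)\,dW .$$
Here $H=2-4\psi$ has a simple zero at $\tau=T-1$, where $\alpha=\beta=Le_1=-4$. Thus $\rho=-1/2$. No sufficiently fine game has a Nash equilibrium, although every self has a uniformly convex cost.

**(b)** Let $a>0$, $B=(2a+4/a)e_2$ and $D=e_1+ae_2$. Then $H=(2+a^2)(1-2\psi)$, so again $\tau=T-1$. At this time
$$\alpha=2a^2+4,\qquad\beta=-2\alpha/a^2,\qquad Le_1=-|B|^2/2 .$$
Hence (H3) holds with $\rho=a^{-2}$, and every positive index occurs. Since $\vartheta=1-1/T$, the uniform games converge if and only if
$$N^{(a^2-1)/2}\operatorname{dist}(N/T,\mathbb Z)\to\infty .$$
For $a\le\sqrt3$ this fails for every $T>1$. For $a>\sqrt3$ it holds for every irrational algebraic $T>1$, and fails on a dense set of horizons of Hausdorff dimension $4/(1+a^2)$. System (1.4) is the case $a=2$.

## 5. Concluding remarks

Under (H1)–(H2), the diagonal state equation of [11] is the limit of the games among finitely many selves whenever $R+D^\top P^*D$ stays invertible. A singular time of this matrix does not disturb the continuous-time equilibrium. Under (H3), however, it either removes the equilibria of all fine games or amplifies their fluctuations by a power of the inverse distance from $\tau_\pi$ to the grid.

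We have not treated several or degenerate singular times, nor the random inhomogeneous terms and the linear terminal cost allowed in [11]. Our divergence results concern mean square norms and costs, and we make no claim about weaker modes of convergence. For non-additive noise, Theorem 4.1 still applies, but $\tau_{\pi_N}$ may move with $N$, and its arithmetic remains to be studied.
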